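# A Factor Limit for Large Random Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-dimensional limit of random correlation matrices that are generated from an exchangeable matrix logarithm. Components that belong to individual variables matter on the scale $(\log n)/n$, and Gaussian components that belong to pairs matter on the scale $(\log n)/\sqrt n$. On these scales the correlation matrix approaches a factor model with finitely many factors, whose loadings solve a variational problem. When pair noise is present, the solution is unique, and it is non-zero exactly above an explicit threshold. Independent and identically distributed Gaussian elements produce at most one factor, with an explicit distribution of loadings. Without pair noise, crossing the threshold strips a positive fraction of the variables of all idiosyncratic variance.

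*Keywords:* Random Correlation Matrix, Matrix Logarithm, Exchangeability, Factor Model.

*JEL Classification:* C10; C15; C38

## 1 Introduction

A non-singular $n\times n$ correlation matrix is determined by $\gamma=\mathrm{vecl}(\log C)$, the elements below the diagonal of its logarithm, and every real vector of this length occurs (Archakov and Hansen, 2021). Archakov, Hansen and Luo (2022), henceforth AHL, turn this into a generator: draw $\gamma$ and return the corresponding matrix, $C(\gamma)$. They show that the output is invariant to reordering when the elements of $\gamma$ are built from a common component, components for individual variables, and components for pairs. Their leading illustration has independent Gaussian elements and $n=3$. On the basis of the equicorrelation case, they suggest scaling by $1/n$ to preserve dispersion as $n$ grows.

In this paper, we ask what such a design generates when $n$ is large. The question cannot be settled with submatrices, because each correlation depends on all of $\gamma$. Nor is it a standard problem about the exponential of a random matrix. The diagonal of $\log C$ solves $n$ non-linear equations, and in the cases of interest its variation is as large as the spectral norm of the off-diagonal part.

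We show that the output is asymptotically a factor model, and we identify the joint limit distribution of the correlations. The three components act on three different scales. A common shock matters on the scale $1/n$ in the equicorrelation result of AHL. Components for variables require $(\log n)/n$, and components for pairs require $(\log n)/\sqrt n$. The number of factors is bounded, even if the design has infinite rank. Pair noise cannot create a factor by itself, but it disperses the loadings of the factors that are present, and it makes the limit unique.

The remainder of the paper has the following structure. Section 2 states the general limit, and Section 3 works it out for two special designs. Section 4 relates the results to earlier work, and Section 5 summarizes. Proofs are in Appendix A, and two auxiliary results are in Appendix B.

## 2 Exchangeable Designs in High Dimensions

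Let $\xi_1,\xi_2,\ldots$ be iid on a compact metric space, let $w$ be a continuous symmetric function, and let $b\ge0$. We study $\gamma=\mathrm{vecl}(G)$, where
$$
G_{ij}=\frac{\log n}{n}\,w(\xi_i,\xi_j)+\frac{\log n}{\sqrt n}\,b\,\varepsilon_{ij}+e_{ij},\qquad 1\le j<i\le n. \tag{1}
$$
The $\varepsilon_{ij}$ are iid $N(0,1)$ and independent of the $\xi_i$. The remainder, $(e_{ij})$, is any symmetric matrix with zero diagonal and spectral norm $o_p(\log n)$. A common component that enters through $w$ and $b$ can be handled by conditioning on it.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 The Factor Limit

Set $L=\max|w|+4b$ and $k=\lfloor L^2\rfloor+1$. Let $\xi$ be distributed as $\xi_1$, and let $g\sim N(0,I_k)$ be independent of $\xi$. A *loading* is a random vector $v\in\mathbb R^k$ with $|v|\le1$, which may depend on $(\xi,g)$ in any way. With $Q=\mathbb E[vv']$ and $s=\sqrt{1-\mathrm{tr}\,Q}$, define
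$$
F(v)=\mathbb E[w(\xi,\tilde\xi)\,v'\tilde v]+2b\,\mathbb E[v'Q^{1/2}g]+2bs\,\mathbb E\sqrt{1-|v|^2}-\mathrm{tr}\,Q, \tag{2}
$$
where $(\tilde\xi,\tilde v)$ is an independent copy of $(\xi,v)$. The joint distributions of $(\xi,g,v)$ form a weakly compact set on which $F$ is continuous, so the maximum, $\Psi$, is attained. Let $\mathcal M$ be the compact set of distributions of $(\xi,v)$ that arise from maximizers. Distances between distributions refer to any metric for weak convergence.

**Theorem 1 (Factor limit).** *Under (1) we have $C(\gamma)=VV'+D$, where $V$ is an $n\times k$ matrix with rows $v_i'$ and $D$ is positive semidefinite, and the following hold.*

*(i) $\|D\|=o_p(n)$, and the distance from the empirical distribution of $(\xi_i,v_i)$, $i=1,\ldots,n$, to $\mathcal M$ vanishes in probability.*

*(ii) If $b>0$, then any two members of $\mathcal M$ differ only by an orthogonal transformation of $v$.*

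Since $\|D\|_F^2\le n\|D\|$, all but a vanishing fraction of the correlations are close to $v_i'v_j$. Sampling indices at random therefore gives the following consequence.

**Corollary 1.** *Suppose that $G$ is exchangeable, as it is when $e_{ij}=0$. Suppose also that the maximizer is unique in the sense of (ii), as it is when $b>0$. Then any fixed collection of the correlations $C_{ij}$, $i\ne j$, converges jointly in distribution to the corresponding inner products, $v_i'v_j$, of independent copies of the maximizer.*

The terms in (2) have simple meanings. The first measures how well the factors align with $w$. The second and third measure how well the factors and the residual, $D$, align with the pair noise. The last is an entropy cost, which is paid by eigenvalues of order $n$ and not by bounded eigenvalues.

### 2.2 The Distribution of the Loadings

For a maximizer, let $\mu(x)=\mathbb E[w(x,\xi)v]$.

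**Theorem 2.** *Let $b>0$ and let $v$ be a non-zero maximizer, with $v$ and $g$ expressed in orthonormal coordinates on the range of $Q$. Then $s>0$, $|v|<1$ almost surely, and*
$$
(K+\rho I)\,v=\mu(\xi)+bQ^{1/2}g,\qquad \rho=\frac{bs}{\sqrt{1-|v|^2}}, \tag{3}
$$
*where the constant symmetric matrix $K$ satisfies*
$$
K=I+b^2\,\mathbb E[\rho^{-1}I-J]\succeq I,\qquad J=\Big(K+\rho I+\frac{\rho\,vv'}{1-|v|^2}\Big)^{-1}. \tag{4}
$$
*The support of $v$ is the entire unit ball.*

A loading is thus a Gaussian vector, centered at $\mu(\xi)$, that has been compressed into the unit ball. The full support is what drives the uniqueness in Theorem 1. It also shows that the limit distribution of $C_{12}$ has support $[-1,1]$ whenever $b>0$ and a factor is present.

### 2.3 A Threshold for Non-Vanishing Correlations

Define
$$
\lambda_w=\sup_{\mathbb E\phi(\xi)^2\le1}\mathbb E[w(\xi,\tilde\xi)\phi(\xi)\phi(\tilde\xi)],\qquad \lambda_b=b+\tfrac12+\sqrt{b+\tfrac14}.
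$$
When it is positive, $\lambda_w$ is the largest eigenvalue of the integral operator with kernel $w$.

**Theorem 3.** *If $\lambda_w<\lambda_b$, or if $\lambda_w=\lambda_b$ and $b>0$, then $v=0$ is the only maximizer, and $n^{-2}\sum_{i,j}C_{ij}^2\to0$ in probability. If $\lambda_w>\lambda_b$, then every maximizer is non-zero, and $n^{-2}\sum_{i,j}C_{ij}^2$ exceeds a positive constant with probability tending to one.*

The threshold solves $\lambda+b^2/\lambda=2b+1$. The left side is the familiar location of an outlying eigenvalue in a Gaussian matrix whose bulk ends at $2b$ (Féral and Péché, 2007). An outlier appears as soon as $\lambda>b$, but this is not enough to produce a factor. After exponentiation it has size $n^{\lambda+b^2/\lambda}$, and it must outweigh the whole bulk, whose total is about $n^{1+2b}$.

## 3 Designs with Special Structures

### 3.1 Independent Gaussian Elements

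The design that AHL use for illustration corresponds to a constant kernel, $w\equiv a$.

**Theorem 4.** *Let the elements of $\gamma$ be iid Gaussian with mean $a(\log n)/n$ and standard deviation $b(\log n)/\sqrt n$, where $b>0$. If $a\le\lambda_b$, then $C_{12}\to0$ in probability.*

*Let $a>\lambda_b$. For $g\sim N(0,1)$, define $m\in(-1,1)$ by*
$$
\kappa m+\frac{b\sqrt{1-q}\;m}{\sqrt{1-m^2}}=a\bar m+b\sqrt q\,g. \tag{5}
$$
*The equations*
$$
\bar m=\mathbb E m,\qquad q=\mathbb E m^2,\qquad \kappa=1+b\left(\frac{\mathbb E\sqrt{1-m^2}}{\sqrt{1-q}}-\frac{\mathbb E[gm]}{\sqrt q}\right) \tag{6}
$$
*have exactly one solution with $\bar m>0$, $0<q<1$, and $\kappa\ge0$. The correlations $C_{ij}$ converge jointly in distribution to $m_im_j$, where $m_1,m_2,\ldots$ are independent copies of $m$.*

The left side of (5) is increasing in $m$, so the distribution function of the loading is explicit. The limit of a correlation has mean $\bar m^2$ and variance $q^2-\bar m^4>0$. Location and dispersion are therefore linked. In this design the limit is dispersed if and only if its mean is positive, and a centered design has no limiting dispersion for any $b$. Moreover, the correlations are far from independent, since they are generated by only $n$ loadings.

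### 3.2 Designs without Pair Noise

The case $b=0$ covers more than its name suggests. Suppose that $G_{ij}=n^{-1}(\log n)f(\xi_i,\xi_j,\varepsilon_{ij})$, where $f$ is bounded and $w=\mathbb E[f\mid\xi_i,\xi_j]$ is continuous and symmetric. The deviation from $w$ has spectral norm $O_p(n^{-1/2}\log n)$, so it belongs to the remainder in (1). The same is true of Gaussian pair noise with standard deviation $o(n^{-1/2}\log n)$, and in particular of noise on the scale $1/n$.

**Theorem 5.** *Let $b=0$ and $\lambda_w>1$. Every maximizer satisfies*
$$
v=\frac{\mu(\xi)}{\max\{1,|\mu(\xi)|\}},\qquad \Pr(|v|=1)>0.
$$
*If $w>0$ almost everywhere, then the maximizer is unique up to orthogonal transformations. It has one factor, with a positive loading that solves $m(x)=\min\{1,\mathbb E[w(x,\xi)m(\xi)]\}$.*

Variables with $|v|=1$ have no idiosyncratic variance, and they are known as Heywood cases. Above the threshold they are unavoidable when $b=0$, whereas Theorem 2 rules them out for every $b>0$.

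For example, let $\xi$ be uniform on $[0,1]$ and let $w(x,y)=axy$. The correlations vanish for $a<3$. For $a>3$ the loading is $\min\{1,x/x_0\}$, where $x_0\in(0,1)$ solves $ax_0(3-x_0^2)=6$. A fraction $1-x_0$ of the variables then become perfectly correlated.

At the threshold, uniqueness can fail when $b=0$. For $w\equiv1$, the maximizers are the constant loadings. This agrees with Theorem 4 of AHL, where a common shock of order $1/n$ around $\log(n-1)/n$ decides which equicorrelation matrix is drawn.

## 4 Existing Results

### 4.1 Other Generators

The partial correlation method of Joe (2006), with identical Beta marginals, gives correlations with variance $O(1/n)$. AHL point out a similar restriction for the Wishart method, and Hansen (2026) studies the uniform distribution on correlation matrices in high dimensions. Theorems 1 and 3 show that the logarithmic generator escapes this restriction, and that under (1) it does so through finitely many factors.

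Every infinite exchangeable correlation matrix is a mixture of Gram arrays (Dovbysh and Sudakov, 1982). That representation does not say which array a given design produces, or that its dimension is finite.

### 4.2 Entropy and Semidefinite Programs

Our starting point is the known fact that $C(\gamma)$ solves a convex program with a von Neumann entropy term; see Pavlov (2023), Zwiernik (2025), and Archakov and Hansen (2026).

The closest asymptotic results concern the same program without the entropy, and with a constant kernel. Montanari and Sen (2016) prove that its value has a transition at $a=b$. Javanmard, Montanari and Ricci-Tersenghi (2016) predict its solution with the non-rigorous cavity method. Equations (5) and (6) become their equations if $b=1$ and the leading $1$ in $\kappa$ is deleted, so the form of these equations is due to them. Their problem corresponds to scales larger than (1), which we do not treat. In our setting the entropy is of leading order. It moves the threshold, it bounds the number of factors for an arbitrary kernel, and it gives $K\succeq I$.

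### 4.3 Methods of Proof

We combine an upper bound from Gaussian comparison with a lower bound from approximate message passing, as Montanari and Richard (2016) do for non-negative principal components. The comparison of increments in Lemma A.1 is an instance of the inequality of Araki and Yamagami (1981). The iteration in Lemma A.2 is of the type introduced by Bolthausen (2014) and Bayati and Montanari (2011). Lemma B.1 uses the resolvent equation of Pastur (1972).

## 5 Summary

We have identified what exchangeable log-correlation designs generate in high dimensions, on the scales where factors first emerge. The output approaches a factor model of bounded dimension, whose loadings maximize (2). Correlations survive when $\lambda_w$ exceeds $b+\frac12+\sqrt{b+\frac14}$, and they vanish below this value. Gaussian pair noise makes the limit unique and removes Heywood cases. For iid Gaussian elements, the limit is described by three scalar equations.

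The results do not include rates of convergence, and they assume that pair noise on the critical scale is Gaussian with constant variance.

## A Appendix of Proofs

We begin with Theorem 2, which concerns only $F$. Its proof is valid in every dimension $k\ge1$.

**Proof of Theorem 2.** For $\tau\in\{\frac12,1\}$, consider the relaxed objective
$$
F_\tau(v,S)=\mathbb E[w(\xi,\tilde\xi)v'\tilde v]+2b\,\mathbb E[v'Sg]+2bs\,\mathbb E\sqrt{1-|v|^2}-\tau\,\mathrm{tr}\,SS'.
$$
Here $S$ is a $k\times k$ matrix with $Q\preceq SS'$ and $\mathrm{tr}\,SS'\le1$, and $s$ now denotes $\sqrt{1-\mathrm{tr}\,SS'}$. Fix $\epsilon\in(0,1)$, and let $(v,S)$ maximize $F_\tau$ subject to $s\ge\epsilon$. It exists by compactness.

After orthogonal transformations of $v$ and $g$, the matrix $S$ is diagonal and non-negative. We drop its zero coordinates, in which $v$ vanishes. If none remain, then $SS'=Q=0$ and $s=1$. Otherwise $S$ is invertible, and we proceed as follows.

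*Step 1: variation of $v$.* Let $h=\mu(\xi)+bSg$. For fixed $S$, the feasible loadings form a convex set. The first term of $F_\tau$ is quadratic in $v$, and the other terms are concave. Moving from $v$ toward any feasible $u$ therefore shows that $v$ maximizes
$$
2\,\mathbb E[h'u]+2bs\,\mathbb E\sqrt{1-|u|^2}\qquad\text{subject to}\quad\mathbb E[uu']\preceq SS'.
$$
The point $u=0$ is strictly feasible. Hence there is a multiplier $K\succeq0$, with $\mathrm{tr}\,K(SS'-Q)=0$, such that $v$ maximizes $2h'u+2bs\sqrt{1-|u|^2}-u'Ku$ almost surely. This gives $|v|<1$ and $(K+\rho I)v=h$.

The map $v\mapsto(K+\rho I)v$ is a diffeomorphism from the open unit ball onto the whole space. Its inverse, $\eta$, has the Jacobian $J$ in (4), and $0\prec J\preceq\rho^{-1}I$. Given $\xi$, the vector $h$ is a non-degenerate Gaussian, so $v=\eta(h)$ has full support. Gaussian integration by parts gives $\mathbb E[vg']=b\,\mathbb E[J]S$.

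*Step 2: variation of $S$.* Consider $v+(1-|v|^2)Tv$, which is a loading for all small matrices $T$. The derivative of its second moment at $T=0$ is $TN+NT'$, where $N=\mathbb E[(1-|v|^2)vv']\succ0$. This derivative maps onto the symmetric matrices. By the implicit function theorem, we can accompany any path $S+t\dot S$ with a smooth path of loadings that keeps $SS'-Q$ constant.

The change in $v$ contributes $2\,\mathbb E[\dot v'Kv]=2\,\mathrm{tr}(KS\dot S')$ to the derivative of $F_\tau$. The full derivative at $t=0$ is therefore
$$
2\,\mathrm{tr}(\Delta S\dot S'),\qquad \Delta=K-\tau I-b^2\,\mathbb E[\rho^{-1}I-J].
$$
A direction with $S\dot S'=-xx'$ increases $s$, so it is feasible for every vector $x$. Thus $\Delta\succeq0$. It follows that $K\succeq\tau I$, and hence that $Q=SS'$. If $s>\epsilon$, then all directions are feasible and $\Delta=0$.

*Step 3: a lower bound for $s$.* Since $K\succeq I/2$, we have $|v|\le2|h|$. Also $|\mu_j(\xi)|\le S_{jj}\max|w|$, so $h=S(y+bg)$, where $y$ is a function of $\xi$ whose elements are bounded by $\max|w|$. Since $\|S\|\le1$, the probability of $|h|\le\frac14$ has a positive lower bound that depends only on $k$, $b$, and $\max|w|$. Therefore $s^2=\mathbb E[1-|v|^2]\ge s_0^2$, where $s_0>0$ does not depend on $\epsilon$.

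*Step 4: removal of the constraint.* By Step 3, the constrained maximum is the same for all $\epsilon<s_0$. It is also the unconstrained maximum, because $F_\tau(tv,tS)\to F_\tau(v,S)$ as $t\uparrow1$. So both $F_{1/2}$ and $F_1$ have a global maximizer with $s\ge s_0$ and $S=Q^{1/2}$. In particular, $\max F_1=\Psi$.

Now let $v$ be any maximizer of $F$. Then $(v,Q^{1/2})$ maximizes $F_1$. Since $F_{1/2}=F_1+\frac12\mathrm{tr}\,SS'$, comparison with the above maximizer of $F_{1/2}$ gives $\mathrm{tr}\,Q\le1-s_0^2$. Steps 1 and 2 thus apply to $v$ with $\tau=1$ and $\epsilon<s_0$, and they give (3) and (4). $\square$

We now turn to finite $n$. Let $W$ be symmetric, with $W_{ij}=\varepsilon_{ij}/\sqrt n$ for $i>j$ and independent $N(0,2/n)$ diagonal elements. Then $\|W\|=O_p(1)$. For a vector $x$ of length $n$, let $\bar x$ be its average and let $\|x\|_n=|x|/\sqrt n$. On the set of all correlation matrices, including the singular ones, define the concave function
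$$
H(C)=\frac1{n^2}\sum_{i,j}w(\xi_i,\xi_j)C_{ij}+\frac bn\,\mathrm{tr}(WC)-\frac{\mathrm{tr}(C\log C)}{n\log n}.
$$
Klein's inequality gives $\mathrm{tr}\,C(\log C-\log C(\gamma))\ge0$. Hence $C(\gamma)$ maximizes $\mathrm{tr}(GC)-\mathrm{tr}(C\log C)$, whatever the diagonal of $G$. The remainder in (1) contributes $o_p(n\log n)$ to this expression, uniformly in $C$, so
$$
H(C(\gamma))\ge\max H-o_p(1). \tag{A.1}
$$

Write a correlation matrix as $C=\sum_j\theta_j\psi_j\psi_j'$, with orthogonal vectors of norm $\|\psi_j\|_n=1$ and weights $\theta_1\ge\cdots\ge\theta_n\ge0$ that sum to one. Set $d_j=\min\{\theta_j,\theta_k\}$ and
$$
V=\big(\sqrt{\theta_j-d_j}\,\psi_j\big)_{j\le k},\qquad D=\sum_jd_j\psi_j\psi_j'. \tag{A.2}
$$
Then $C=VV'+D$ and $\|D\|=n\theta_k$. Let $\pi_n$ be the empirical distribution of $(\xi_i,v_i)$.

**Lemma A.1.** *We have $\max H\le\Psi+o_p(1)$. If $H(C_n)\ge\Psi-o_p(1)$ for a sequence of random correlation matrices, then $\theta_k+\mathrm{dist}(\pi_n,\mathcal M)\to0$ in probability.*

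**Proof.** We first replace $X=n^{-1}\mathrm{tr}(WC)$ with
$$
Y=\frac2n\sum_{i,j}\theta_jg_{ij}\psi_{ij},
$$
where $\psi_{ij}$ is the $i$-th element of $\psi_j$, and the $g_{ij}$ are new independent standard Gaussians. For two decompositions, let $o_{jl}=\psi_j'\tilde\psi_l/n$. Dropping the terms with $j\ne l$ and using $o_{jj}^2\ge2o_{jj}-1$, we find
$$
\begin{aligned}
\frac n2\,\mathbb E(X-\tilde X)^2&=\sum_j(\theta_j^2+\tilde\theta_j^2)-2\sum_{j,l}\theta_j\tilde\theta_lo_{jl}^2\\
&\le2\sum_j(\theta_j^2+\tilde\theta_j^2-2\theta_j\tilde\theta_jo_{jj})=\frac n2\,\mathbb E(Y-\tilde Y)^2.
\end{aligned}
$$
The Sudakov–Fernique inequality states that, for two Gaussian processes with equal means, the one with larger increments has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). We apply it conditionally on the $\xi_i$. Both suprema are Lipschitz functions of standard Gaussians with constant $O(n^{-1/2})$, so they concentrate. It therefore suffices to bound $H^Y$, the function $H$ with $Y$ in place of $X$, on any given set of decompositions.

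Let $Q=V'V/n$ and $r_i=\sqrt{D_{ii}}$, so that $s^2=\sum_jd_j=\|r\|_n^2$. With $n_0=\lceil\log n\rceil\ge k$ and $d_{n+1}=0$, define
$$
t=\sum_{j\le n_0}d_j\ge\theta_k,\qquad N=\sum_{l\ge k}(d_l-d_{l+1})\sqrt l\le\frac t{\sqrt k}+\frac1{\sqrt{n_0}}.
$$
The bound on $N$ follows by splitting the sum at $n_0$, since $\sum_{l\le n_0}(d_l-d_{l+1})l\le t$ and $\sum_l(d_l-d_{l+1})l\le1$. We estimate the three terms of $H^Y$ in turn.

*The kernel.* The matrix $D/n$ is a sum of projections of rank $l\ge k$ with weights $d_l-d_{l+1}$. So $\|D\|_F\le nN$, and $D$ contributes at most $N\max|w|$.

*The entropy.* Apply $x\log x\ge x-1$ with $x=n_0\theta_j$ for $j\le n_0$, and with $x=n\theta_j$ for $j>n_0$. This gives
$$
\frac{\mathrm{tr}(C\log C)}{n\log n}\ge\sum_{j\le n_0}\theta_j-\frac{2+\log n_0}{\log n}=\mathrm{tr}\,Q+t-o(1).
$$

*The noise.* Let $g_i=(g_{i1},\ldots,g_{ik})'$ and $\Gamma_i=\sum_jd_jg_{ij}^2$. The Cauchy–Schwarz inequality gives
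$$
\frac Y2\le\frac1n\sum_iv_i'Q^{1/2}g_i+\frac1n\sum_ir_i\sqrt{\Gamma_i}.
$$
Since $s|\sqrt{\Gamma_i}-s|\le|\Gamma_i-s^2|$, the last term is at most $s\bar r+\|\Gamma-s^2\|_n$. The variables $l^{-1}\{\sum_{j\le l}(g_{ij}^2-1)\}^2$ have mean two, and their fourth moments are bounded uniformly in $l$. Their average over $i$ exceeds four with probability $O(n^{-2})$. So, with probability tending to one, it is at most four for all $l\le n$. On that event, summation by parts gives $\|\Gamma-s^2\|_n\le2N$ for every decomposition.

Let $\hat F$ denote (2) evaluated at the empirical distribution of $(\xi_i,g_i,v_i)$, and let $c_0=1-L/\sqrt k>0$. The three estimates show that, with probability tending to one and uniformly over all decompositions,
$$
H^Y\le\hat F+LN-t+o(1)\le\hat F-c_0\theta_k+o(1).
$$
The empirical distribution of $(\xi_i,g_i)$ converges to that of $(\xi,g)$, along with the second moment of $g$. Every limit point of the empirical distribution of $(\xi_i,g_i,v_i)$ therefore defines a loading, and $\hat F$ converges to its value of $F$. This proves the first claim.

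For $\delta>0$, restrict attention to decompositions with $\theta_k+\mathrm{dist}(\pi_n,\mathcal M)\ge\delta$. By compactness, the supremum of $\hat F-c_0\theta_k$ over this set is at most $\Psi_\delta+o_p(1)$, for a constant $\Psi_\delta<\Psi$. This proves the second claim. $\square$

**Lemma A.2.** *For each maximizer $v$, there are random correlation matrices $C_n=V_nV_n'+D_n$, with $D_n\succeq0$, such that $\|D_n\|=o_p(n)$ and $H(C_n)\ge\Psi-o_p(1)$. The empirical distribution of the pairs formed by $\xi_i$ and the $i$-th row of $V_n$ converges in probability to the distribution of $(\xi,v)$.*

**Proof.** Suppose that $C=VV'+D$, where $V$ has at most $k$ columns and $\|D\|\le M$ for a constant $M\ge1$. At most $k$ eigenvalues of $C$ exceed $M$, so
$$
\mathrm{tr}(C\log C)\le(\mathrm{tr}\,V'V+kM)\log n+n\log M. \tag{A.3}
$$
Moreover, $D$ contributes $O(n^{-1/2})$ to the first term of $H$.

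If $b=0$, draw the rows of $V$ independently from the conditional distribution of $v$ given $\xi=\xi_i$, and let $D$ be diagonal. The claim follows from (A.3) and the law of large numbers. If $b>0$ and $v=0$, it follows from (A.3) and Lemma B.1.

In the remaining case, we use the coordinates of Theorem 2, in which $v=\eta(\mu(\xi)+Z)$ with $Z\sim N(0,\Sigma)$ and $\Sigma=b^2Q$. Let $Z^0$ have new independent $N(0,\Sigma)$ rows. Starting from $V^{-1}=0$, iterate
$$
v_i^t=\eta(\mu(\xi_i)+Z_i^t),\qquad Z^{t+1}=bWV^t-b^2V^{t-1}\bar J_t,
$$
where $\bar J_t$ is the average Jacobian of $\eta$ at the points $\mu(\xi_i)+Z_i^t$.

We use the state evolution theorem for matrix-valued iterates (Javanmard and Montanari, 2013; Feng et al., 2022, Theorem 2.3 and Section 6.7; Gerbelot and Berthier, 2023). It applies because $\eta$ is bounded, Lipschitz, and continuously differentiable. The side information is $Z_i^0$ and any finite collection of continuous functions of $\xi_i$. The theorem states that, for fixed $t$, the empirical distribution of $(\xi_i,Z_i^0,\ldots,Z_i^t)$ converges in probability, along with second moments. In the limit, $(Z^1,\ldots,Z^t)$ is a centered Gaussian vector that is independent of $(\xi,Z^0)$, and
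$$
\mathbb E[Z^{j+1}(Z^{l+1})']=b^2\,\mathbb E[v^j(v^l)'],\qquad v^j=\eta(\mu(\xi)+Z^j).
$$
By induction, each $Z^t$ is $N(0,\Sigma)$, and $(\xi,v^t)$ is distributed as $(\xi,v)$.

Let $\Gamma_t=\mathbb E[Z^t(Z^{t+1})']$. We have $\Gamma_0=0$. If $\Gamma_t$ is symmetric, then $(Z^t,Z^{t+1})$ is an exchangeable pair, so $\Gamma_{t+1}$ is symmetric as well. Thus $2(\Sigma-\Gamma_t)$ is the covariance matrix of $Z^{t+1}-Z^t$.

Interpolate the cross-covariance linearly from $\Gamma_t$ to $\Sigma$. Let $J_1$ and $J_2$ be the Jacobians at the two members of the interpolating Gaussian pair. Integration by parts gives
$$
\mathrm{tr}(\Sigma-\Gamma_{t+1})=b^2\int_0^1\mathbb E\,\mathrm{tr}[J_1(\Sigma-\Gamma_t)J_2]\,du\le b^2\,\mathbb E\|J\|^2\;\mathrm{tr}(\Sigma-\Gamma_t).
$$
Since $K\succeq I$, we have $b^2\mathbb E\|J\|^2\le b^2\mathbb E(\rho+1)^{-2}<b^2\mathbb E\rho^{-2}=1$. Therefore $\mathbb E|Z^{t+1}-Z^t|^2\to0$.

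By the definition of the iteration, as $n\to\infty$,
$$
\frac bn\,\mathrm{tr}[(V^t)'WV^t]\ \to\ \mathbb E[(v^t)'Z^{t+1}]+b^2\,\mathbb E[(v^t)'\,\mathbb E(J)\,v^{t-1}].
$$
As $t\to\infty$, each term on the right tends to $b^2\,\mathrm{tr}(\mathbb E(J)Q)=b\,\mathbb E[v'Q^{1/2}g]$. Their sum tends to the second term in (2).

Finally, set $V=(1-\epsilon)V^t$, and obtain $D$ from Lemma B.1 with $r_i=\sqrt{1-|v_i|^2}\ge\sqrt\epsilon$. This supplies the third term in (2), and (A.3) supplies the fourth. Thus $H(VV'+D)\ge\Psi-\delta$ with probability tending to one, where $\delta$ is arbitrarily small for large $t$ and small $\epsilon$. The lemma follows by letting $t\to\infty$ and $\epsilon\to0$ sufficiently slowly with $n$. $\square$

**Proof of Theorem 1.** Lemma A.2 and (A.1) give $H(C(\gamma))\ge\Psi-o_p(1)$. Part (i) then follows from Lemma A.1, with the decomposition (A.2).

For part (ii), let $u$ and $v$ be two maximizers. Apply Lemma A.2 to both, with the same $W$ and the same $\xi_i$, and call the loading matrices $U$ and $V$. Since $H$ is concave, Lemma A.1 applies to the average of the two correlation matrices. Let $X$ be the loading matrix of this average in (A.2). Then
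$$
n^{-2}\big\|XX'-\tfrac12UU'-\tfrac12VV'\big\|_F^2\to0\quad\text{in probability.}
$$
Choose a subsequence and an outcome for which all of these convergences hold, and for which the empirical distribution of $(\xi_i,u_i,v_i,x_i)$ converges. In the limit, the distribution of $(\xi,x)$ belongs to $\mathcal M$, and
$$
x'\tilde x=\tfrac12u'\tilde u+\tfrac12v'\tilde v
$$
for any two points in the support.

Vectors with equal inner products are related by a linear isometry. So, on the span of $x$, there are linear maps with $u=T_1x$, $v=T_2x$, and $T_1'T_1+T_2'T_2=2I$. If the span is trivial, then $u=v=0$. Otherwise, by Theorem 2, the support of $x$ is the entire unit ball of this span. Since $|u|\le1$ and $|v|\le1$, both maps are contractions, and hence both are isometries. Therefore $v$ is an orthogonal transformation of $u$. $\square$

**Proof of Theorem 3.** Note that $F(0)=2b$. For any loading, make $Q=\mathrm{diag}(q_j)$ by a joint rotation of $v$ and $g$, and let $\psi_j=v_j/\sqrt{q_j}$ when $q_j>0$. Since $\mathbb E\sqrt{1-|v|^2}\le s$,
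$$
F(v)\le2b+\sum_jq_j\big\{\mathbb E[w(\xi,\tilde\xi)\psi_j\tilde\psi_j]+2b\,\mathbb E[g_j\psi_j]-2b-1\big\}.
$$
Let $\alpha=\mathbb E[\mathbb E(\psi_j\mid\xi)^2]\in[0,1]$. The first two terms in braces are at most $\lambda_w\alpha+2b\sqrt{1-\alpha}$. The maximum over $\alpha$ is $2b$ if $\lambda_w\le b$, and it is $\lambda_w+b^2/\lambda_w$ otherwise. The braces are therefore negative when $\lambda_w<\lambda_b$, and non-positive when $\lambda_w=\lambda_b$. In the second case, Theorem 1(ii) gives uniqueness for $b>0$.

If $\lambda_w>\lambda_b$, let $\phi$ be a leading eigenfunction with unit norm, and let $\alpha=1-b^2/\lambda_w^2$. The braces are positive for $\psi=\sqrt\alpha\,\phi(\xi)+\sqrt{1-\alpha}\,g_1$. They remain positive after $\psi$ is truncated at a high level and renormalized. For the scalar loading $t\psi$, the displayed bound is an equality up to $O(t^4)$, so $\Psi>2b$.

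The statements about $C$ follow from Theorem 1(i), the compactness of $\mathcal M$, and $n^{-2}\|VV'\|_F^2=\mathrm{tr}(V'V/n)^2$. $\square$

**Proof of Theorem 4.** The case $a\le\lambda_b$ follows from Theorem 3. Let $a>\lambda_b$, and first maximize $F$ over scalar loadings. By the previous proof the maximum exceeds $2b$, whereas $F(m)\le2b$ whenever $\mathbb Em=0$. After a change of sign we may therefore assume that $\mathbb Em>0$. Theorem 2 in dimension one then gives a solution to (5) and (6).

It remains to show that every such solution maximizes $F$ in dimension $k$. Corollary 1 then gives the limit. Theorem 1(ii) determines $\bar m$ and $q$, and it determines $\kappa$ because $\mathbb Em^2$ is strictly decreasing in $\kappa$.

We divide $F$, $\kappa$, and $\rho$ by $b$, and set $\lambda=a/b$ and $\tau=1/b$. With $z\sim N(0,1)$, the solution satisfies
$$
(\rho+\kappa)m=h=\lambda\bar m+\sqrt q\,z,\qquad\rho=\frac s{\sqrt{1-m^2}},\qquad\kappa=\tau+\chi_0-\chi_1, \tag{A.4}
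$$
where $\chi_0=\mathbb E\rho^{-1}$ and $\chi_1=\mathbb E[zm]/\sqrt q=\mathbb E[dm/dh]$. Since $dm/dh\le(\rho+\kappa)^{-1}$, the intermediate value theorem gives a $\kappa_0\in[0,\kappa]$ for which
$$
R=(\rho+\kappa_0)^{-1}\quad\text{satisfies}\quad\kappa_0+\mathbb ER=\tau+\chi_0. \tag{A.5}
$$
Let $y=\rho+\chi_0$ and $\hat m=m/\sqrt q$, both regarded as functions of $z$. Then
$$
(y+\tau)\hat m=\lambda\,\mathbb E\hat m+z+\chi_1\hat m,\qquad y+\tau=R^{-1}+\mathbb ER. \tag{A.6}
$$

Take any loading $v$, with $q_j$ and $\psi_j$ as in the previous proof, and discard the coordinates with $q_j=0$. We place $z$ on the same probability space as $v$. For $|\beta|\le1$, let $z_\beta=\beta'g+\sqrt{1-|\beta|^2}\,g_0$, where $g_0$ is a new standard Gaussian. By Bessel's inequality, the continuous map
$$
\beta\mapsto\big(\mathbb E[\psi_j\hat m(z_\beta)]\big)_j
$$
takes the unit ball into itself. Let $\beta$ be a fixed point, which exists by Brouwer's theorem, and set $z=z_\beta$. Then
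$$
\psi_j=\beta_j\hat m+x_j,\qquad g_j=\beta_jz+\zeta_j,
$$
where $\mathbb E[x_j\hat m]=0$, $\zeta_j$ is independent of $z$, and $\mathbb Ex_j^2=\mathbb E\zeta_j^2=1-\beta_j^2$.

Let $r=\sqrt{1-|v|^2}$ and $s_v^2=\mathbb Er^2$. The inequality $2s_vr\le\rho r^2+s_v^2/\rho$ gives $2s_v\mathbb Er\le\mathbb E[yr^2]$. Hence
$$
\frac{F(v)}b\le\mathbb Ey+\sum_jq_jM_j,\qquad M_j=\lambda(\mathbb E\psi_j)^2+2\,\mathbb E[g_j\psi_j]-\mathbb E[(y+\tau)\psi_j^2].
$$
When we expand $M_j$, the first identity in (A.6) cancels all terms that carry a factor $\beta_j$. The second identity leaves
$$
M_j=\lambda(\mathbb Ex_j)^2+2\,\mathbb E[\zeta_jx_j]-\mathbb E[x_j^2/R]-\mathbb ER\;\mathbb Ex_j^2.
$$
Write $x_j=x^0+x^1$, where $x^0=\mathbb E[x_j\mid z]$. The two parts are orthogonal under the weight $1/R$, and $\mathbb E[\zeta_jx^0]=0$. Lemma B.2 gives $\lambda(\mathbb Ex^0)^2\le\mathbb E[(x^0)^2/R]$, and
$$
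2\,\mathbb E[\zeta_jx^1]-\mathbb E[(x^1)^2/R]\le\mathbb E[R\zeta_j^2]=\mathbb ER\;\mathbb Ex_j^2.
$$
Therefore $M_j\le0$ and $F(v)\le b\,\mathbb Ey$. For $v=m$ and $g=z$, every step is an equality. $\square$

**Proof of Theorem 5.** As in Step 1 of the proof of Theorem 2, a maximizer must maximize $2\mu(\xi)'u-|u|^2$ over the unit ball, almost surely. So $v$ is the projection of $\mu(\xi)$ onto the ball, and
$$
\Psi=\mathbb E[\mu(\xi)'v-|v|^2]=\mathbb E\max\{|\mu(\xi)|-1,0\}.
$$
Since $\Psi>0$ by the proof of Theorem 3, we have $\Pr(|v|=1)>0$.

If $w>0$ almost everywhere, then $F(|v|)\ge F(v)$, with equality only if $v$ has a fixed direction. Thus every maximizer is a non-negative scalar loading times a fixed unit vector. The projection formula becomes the stated equation, and it shows that the loading is positive.

If $m_1$ and $m_2$ are two such loadings, then $(m_1,m_2)/\sqrt2$ is also a maximizer. (Note that $k\ge2$, because $L\ge\lambda_w>1$.) Hence $m_1$ and $m_2$ are proportional. They are equal, because $F$ is homogeneous of degree two and $\Psi>0$. $\square$

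## B Two Auxiliary Results

The first result constructs the residual. It is uniform in the diagonal, which may therefore depend on $W$.

**Lemma B.1.** *For $r_0,\epsilon\in(0,1)$, there is an $M$ such that the following holds with probability tending to one. For every $r\in[r_0,1]^n$, there is a matrix $D\succeq0$ with $D_{jj}=r_j^2$, $\|D\|\le M$, and*
$$
n^{-1}\mathrm{tr}(WD)\ge2\,\bar r\,\|r\|_n-\epsilon.
$$

**Proof.** First fix $r$ and a small $\delta>0$. Let $s=\|r\|_n$, $\Lambda_j=s/r_j$, and $\Lambda=\mathrm{diag}(\Lambda_j)$, and define
$$
x_j=(\Lambda_j+\mathrm i\delta)^{-1},\qquad z=\mathrm i\delta+\bar x,\qquad R=(\Lambda+zI-W)^{-1}.
$$
Here bars denote averages. We have $\mathrm{Im}\,x_j=-\delta|x_j|^2$ and $\|x\|_n^2\le(1+\delta^2r_0^2)^{-1}$. Thus $\mathrm{Im}\,z=\delta(1-\|x\|_n^2)$ is positive and bounded away from zero, uniformly in $r$ and $n$. In particular, $\|R\|$ is bounded.

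Let $\sigma=n^{-1}\mathbb E\,\mathrm{tr}\,R$. The Gaussian Poincaré inequality gives $\mathrm{var}(R_{jj})=O(n^{-1})$. Integration by parts in $(\Lambda+zI-W)R=I$ then gives
$$
\mathbb ER_{jj}=y_j+O(n^{-1}),\qquad y_j=(\Lambda_j+z-\sigma)^{-1}.
$$
Averaging and taking imaginary parts shows that $\|y\|_n\le1$ for large $n$. Since $y_j-x_j=(\sigma-\bar x)x_jy_j$, we obtain $(1-\|x\|_n)|\sigma-\bar x|=O(n^{-1})$. Therefore $\mathbb E|R_{jj}-x_j|^2=O(n^{-1})$, uniformly in $j$ and $r$.

Set $B=-s^2\,\mathrm{Im}(R)/\delta\succeq0$, and let $M_0$ be a uniform bound on its norm. Its diagonal elements are close in mean square to $s^2|x_j|^2\le r_j^2$. Also,
$$
n^{-1}\mathrm{tr}(WR)=n^{-1}\sum_j(\Lambda_j+z)R_{jj}-1=\bar x^2+o_p(1).
$$
Consequently,
$$
n^{-1}\mathrm{tr}(WB)=2s^2\,\mathrm{Re}(\bar x)\,\|x\|_n^2+o_p(1)=2s\bar r+O(\delta^2)+o_p(1),
$$
where the constant in $O(\delta^2)$ depends only on $r_0$.

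Let $E$ be diagonal with $E_{jj}=\min\{1,r_j/\sqrt{B_{jj}}\}$. The diagonal elements of $EBE$ are at most $r_j^2$, and
$$
|\mathrm{tr}\,W(B-EBE)|\le2\|W\|\,(\mathrm{tr}\,B)^{1/2}\Big(\sum_j\max\{B_{jj}-r_j^2,0\}\Big)^{1/2}=o_p(n).
$$
Define
$$
\varphi(r)=\max\{n^{-1}\mathrm{tr}(WD):0\preceq D\preceq M_0I,\ D_{jj}\le r_j^2\}.
$$
For small $\delta$ and large $n$, we have shown that the median of $\varphi(r)$ is at least $2s\bar r-\epsilon/4$, uniformly in $r$.

The function $\varphi(r)$ is Lipschitz in $W$, with constant $M_0/\sqrt n$ in the Frobenius norm. A deviation of $\epsilon/4$ from the median therefore has probability at most $e^{-cn^2}$, for some $c>0$. Take a union bound over a grid in $[r_0,1]^n$ with mesh $\epsilon/16$, which has $e^{O(n)}$ points. Since $\varphi$ is increasing in $r$, rounding down gives $\varphi(r)\ge2s\bar r-3\epsilon/4$ for all $r$ simultaneously.

Finally, add a non-negative diagonal matrix to attain $D_{jj}=r_j^2$. This increases the norm by at most one, and it changes the objective by at most $\max_j|W_{jj}|=o_p(1)$. $\square$

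The second result is the inequality that excludes a second factor in Theorem 4.

**Lemma B.2.** *Under (A.4) and (A.5), every $x$ with $\mathbb E[xm]=0$ satisfies $\lambda(\mathbb Ex)^2\le\mathbb E[x^2/R]$.*

**Proof.** Let $A_l=\mathbb E[Rm^l]$ and $t=A_1/A_2$. Since $\mathbb Ex=\mathbb E[x(1-tm)]$, the Cauchy–Schwarz inequality reduces the claim to $\lambda(A_0-tA_1)\le1$.

Set $\mu=\lambda\bar m$, $\delta=\kappa-\kappa_0$, $\nu=\kappa/s$, $c=\sqrt{1-m^2}$, and $u=(1+\nu c^3)^{-1}$. Writing $\partial$ for the derivative with respect to $h$, we have
$$
\partial m=uc^2/\rho,\qquad\partial R=-R^2um,\qquad Rh=m+\delta Rm,\qquad\mathbb E\rho^{-2}=1.
$$
Define $N=\mathbb E[R^2um]$ and $B=1-\mathbb E[\partial(Rm)]$. Gaussian integration by parts in $\mathbb E[hR]$ and $\mathbb E[hRm]$ gives
$$
\mu A_0=\bar m+\delta A_1+qN,\qquad\mu A_1=\delta A_2+qB. \tag{B.1}
$$
Hence $\mu(A_0-tA_1)=\bar m+q(N-tB)$, and it suffices to prove that $N\le tB$.

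*Lower bounds for $B$.* With $\omega=R\rho\in(0,1]$, we have $\rho^2\partial(Rm)=u(\omega c^2-\omega^2m^2)$. The expression in parentheses is at most $c^3$. This is immediate if $\omega\le c$, and otherwise the expression is at most $c^2-c^2m^2=c^4$. Since $uc^3\le(1+\nu)^{-1}$, we obtain the first bound below. The second follows from $R\le\rho^{-1}$ and $1-uc^2=u(m^2+\nu c^3)$:
$$
B\ge\frac\nu{1+\nu},\qquad B\ge\mathbb E[R^2u(2m^2+\nu c^3)]. \tag{B.2}
$$

*Upper bounds for $A_2$.* By (A.4),
$$
\kappa\ge\chi_0-\chi_1=\mathbb E[(1-uc^2)/\rho]\ge\mathbb E[m^2/\rho]\ge A_2.
$$
Multiply the first of these inequalities by $s$, and use $s^2=\mathbb Ec^2$. This gives
$$
0\ge\mathbb E[c-uc^3-\nu c^2]=\mathbb E\big[uc\{m^2(1-\nu c)-\nu^2c^4\}\big].
$$
For $\nu<1$, we have $u(1-\nu c)\ge(1-\nu)/(1+\nu)$ and $uc^5\le c^2/(1+\nu)$. It follows that $\mathbb E[cm^2]\le\nu^2s^2/(1-\nu)$. In summary,
$$
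A_2\le\kappa,\qquad\text{and}\qquad A_2\le\frac{\nu^2s}{1-\nu}\quad\text{if }\nu<1. \tag{B.3}
$$

*Symmetry.* Since $h\sim N(\mu,q)$, the conditional mean of its sign given $|h|$ is $T=\tanh(\mu|h|/q)$. The functions $R$ and $u$ are even in $h$, and $m$ is odd. Therefore
$$
A_1=\mathbb E[R|m|T],\qquad N=\mathbb E[R^2u|m|T].
$$

*The case $\nu\le\frac25$.* We have $Ru\le1/s$, so (B.2) and (B.3) give
$$
N\le\frac{A_1}s=\frac{tA_2}s\le\frac{t\nu^2}{1-\nu}\le\frac{t\nu}{1+\nu}\le tB.
$$

*The case $\nu>\frac25$.* Let $p=\mu(s+\kappa)/q$. From (B.1)–(B.3), we have $t\ge qB/(\mu A_2)\ge1/p$. Moreover, $|h|\ge(s+\kappa)|m|$ implies that $T\ge\tanh(p|m|)\ge|m|\tanh p$, so $t\ge\tanh p$. Together, these two bounds give $t\ge\tanh1>\frac34$. Finally, $c^3\ge1-\frac32m^2$, so that
$$
2m^2+\nu c^3\ge\tfrac75m^2+\tfrac25\ge\tfrac43|m|.
$$
The second bound in (B.2) now gives $tB\ge\mathbb E[R^2u|m|]\ge N$. $\square$
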